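# Exact Locality Gap of Swap Based Local Search for Hard Non-Uniform Capacitated k-Median Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** capacitated k-median problem, local search, locality gap, lower bound

Grover, Gupta and Pancholi showed that swap based local search with $3k$ facilities is a $(5+\epsilon)$ factor approximation for the hard uniform capacitated $k$-median problem. They asked whether local search can manage with $(1+\epsilon)k$ facilities, and whether it can handle non-uniform capacities. We determine exactly how far their algorithm extends to non-uniform hard capacities. With $\lceil\beta k\rceil$ open facilities and swaps of size at most $p$, its worst-case locality gap is

$$1+\frac{2p}{(p-1)(\beta-2)}$$

if $p\ge2$ and $\beta>2$, and is unbounded otherwise. The lower bounds allow optimal reassignment of all clients after every swap, and they persist for swaps of size $o(k)$. In particular, the two proposed extensions cannot both hold for this algorithm. The construction also shows that the factor 3 of multi-swap local search for capacitated facility location with equal opening costs remains tight under optimal reassignment.

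## 1 Introduction

In the Capacitated $k$-Median Problem (CkM), clients and facilities lie in a metric space and each facility can serve a limited number of clients. We must open at most $k$ facilities and assign the clients to them at minimum total distance. Capacities are *hard* if a facility can be opened only once, and *uniform* if they are all equal. The natural LP has an unbounded integrality gap, so much of the literature relaxes either the cardinality or the capacities.

**Cardinality violation:** Aardal *et al.* [1] obtained a factor of $7+\epsilon$ for hard non-uniform capacities with $2k$ facilities. Li reached a constant factor with $(1+\epsilon)k$ facilities, first for uniform capacities [13] and then for non-uniform capacities when a facility may be opened twice [14]. Dai and Li [8] recently obtained $O(1/\epsilon^5)$ for hard non-uniform capacities with $(1+\epsilon)k$ facilities. With the same violation, Cheng, Mo and Ding [6] obtained $7+2\ln(1/\epsilon)$ for hard uniform capacities, and $1+2e^{-\epsilon}$ for non-uniform capacities in low dimension, both up to an arbitrarily small additive term.

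**Capacity violation:** Demirci and Li [9] obtained $O(1/\epsilon^5)$ for hard non-uniform capacities exceeded by a factor of $1+\epsilon$. A simpler algorithm appears in [8].

Less is known about local search. Without capacities or extra facilities, the locality gap of $p$-swaps is $3+2/p$ (Arya *et al.* [4]). For uniform capacities, Korupolu *et al.* [12] obtained a factor of $1+\alpha$ with $(5+5/\alpha)k$ facilities. Grover, Gupta and Pancholi [11] obtained $5+\epsilon$ with $3k$ facilities and single swaps. They also state the factors $3+2/p$ with $3k$ facilities and $p$-swaps, and $3+\epsilon$ with $3.5k$ facilities. Their analysis uses the fact that at least $k$ open facilities are at most half full. With non-uniform capacities, every open facility may be full.

The closest work on non-uniform capacities is that of Friggstad and Wu [10], on capacitated facility location with equal opening costs. With moves that open up to $2(1/\epsilon)^{2/\epsilon}$ facilities, they prove $(1-2\epsilon)F\le(2+2\epsilon)F^*+2C^*$. Here $F$ is the opening cost of a local optimum, and $F^*,C^*$ are the opening and service costs of an optimum. This gives a factor approaching 3. Their tight example relies on their swap operation, which reroutes clients from the closed facility instead of reassigning them optimally.

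We find the exact locality gap of the algorithm of [11] for non-uniform capacities. Let $\Gamma(p,k,m)$ be the worst ratio between the cost of a $p$-swap local optimum with $m$ facilities and the optimal cost with $k$ facilities, over all metrics and all hard capacities.

**Theorem 1.** *For every integer $p\ge1$ and real $\beta\ge1$,*

$$\sup_k\Gamma(p,k,\lceil\beta k\rceil)=\lim_{k\to\infty}\Gamma(p,k,\lceil\beta k\rceil)=\begin{cases}1+\dfrac{2p}{(p-1)(\beta-2)}&\text{if }p\ge2\text{ and }\beta>2,\\[2mm] \infty&\text{otherwise.}\end{cases}$$

| Facilities | $p=1$ | $p=2$ | $p=3$ | $p\to\infty$ |
|---|---|---|---|---|
| at most $2k$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| $3k$ | $\infty$ | $5$ | $4$ | $3$ |
| $3.5k$ | $\infty$ | $11/3$ | $3$ | $7/3$ |

Thus the factors $5$, $3+2/p$ and $3$ of [11] extend to non-uniform capacities with the same numbers of facilities. They require swaps of size $2$, $p+1$ and $3$ respectively, and each is then tight. On the other hand, no fixed swap size gives a constant factor with $2k$ facilities, although LP rounding does so with $(1+\epsilon)k$.

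Theorem 1 follows from the next two theorems.

**Theorem 2 (lower bounds).**

*(a) For every $\beta>2$ and $\epsilon>0$ there is $\eta>0$ such that, whenever $2\le p\le\eta k$,*
$$\Gamma(p,k,\lceil\beta k\rceil)\ge1+\frac{2p}{(p-1)(\beta-2)}-\epsilon.$$

*(b) If $k\le m\le2k$ and $k/p$ is sufficiently large, then $\Gamma(p,k,m)=\Omega\big(\log(k/p)/\log\log(k/p)\big)$. The instances use two capacity values, one twice the other.*

*(c) Fix $1\le\beta<\gamma\le2$. If $k/p$ is sufficiently large, then $\Gamma(p,k,\lceil\beta k\rceil)=\Omega(\log(k/p))$, with constants depending on $\beta$ and $\gamma$. The instances use two capacity values whose ratio is below $\gamma$.*

*(d) $\Gamma(1,k,m)=\infty$ for all $m\ge k\ge2$.*

**Theorem 3 (upper bound).** *If $p\ge2$ and $m>2k$, then*
$$\Gamma(p,k,m)\le1+\frac{2p}{p-1}\cdot\frac{k}{m-2k}.$$

By part (c), for small $\epsilon$, capacities within a factor of $1+2\epsilon$ of each other already defeat the algorithm with $(1+\epsilon)k$ facilities. All our lower bounds use unequal capacities, and we make no claim of tightness for the uniform case.

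**High Level Idea:** In the main example, $2k$ small facilities are full. Their clients are at distance 1 from them and very close to $k$ facilities of twice the capacity. Opening a large facility saves about 1 for each of its clients. Closing a small one displaces half as many clients, and we make each of them pay an extra 2. The difficulty is that optimal reassignment can push clients along chains at almost no cost per step. We arrange the clients as the edges of a locally sparse graph, so that almost all such chains are long. A second gadget absorbs the facilities beyond $2k$ and produces the factor $p/(p-1)$. For the upper bound, a knapsack argument charges all but two local facilities per optimal facility to the optimal cost.

## 2 Notation and preliminaries

### 2.1 Capacitated k-median problem

An instance has facilities $\mathcal F$, clients $\mathcal C$ with unit demands, and a metric $c$ on $\mathcal F\cup\mathcal C$, in which points may coincide. Facility $i$ has an integer capacity $u_i$.

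For $X\subseteq\mathcal F$, let $cost(X)$ be the minimum cost of assigning all clients to $X$ within the capacities, or $\infty$ if this is impossible. Adding facilities to $X$ never increases $cost(X)$. We write $\mathcal O$ for a cheapest set of at most $k$ facilities and assume that its cost is finite. In ratios, $0/0=1$ and $x/0=\infty$ for $x>0$.

### 2.2 Local search paradigm

The algorithm maintains a set $\mathcal S$ of $m$ facilities of finite cost. A *$p$-swap* replaces $\mathcal S$ by $(\mathcal S\setminus A)\cup B$, where $A\subseteq\mathcal S$, $B\subseteq\mathcal F\setminus\mathcal S$ and $|A|=|B|\le p$. The set $\mathcal S$ is *locally optimal* if no $p$-swap lowers its cost. Throughout,
$$\theta=\frac{p-1}{p}.$$

## 3 Lower bounds

A *gadget* is a network of facilities and clients joined by links of given lengths. Our instances consist of one gadget or two disjoint gadgets. Let $\Lambda$ be 3 plus the total length of all links. The distance between two points is their shortest path distance if they are connected, and $\Lambda$ otherwise. This is a metric.

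### 3.1 The sparse gadget

Take positive integers $p,n,n',d,D$ and $L\ge2$ such that

$$n'\le2n,\qquad d\le D,\qquad dn'\le Dn,\qquad n\ge p\,(16D)^{5L}.\tag{1}$$

The first claim is the standard local sparsity of random graphs (see, for example, [3]), with the constants that we need.

**Claim 1.** *There is a bipartite multigraph $G$ with sides $T$ and $R$, where $|T|=n'$ and $|R|=n$, such that:*

1. *vertices of $T$ have degree $d$, and vertices of $R$ have degree at most $D$;*
2. *every subgraph with $v\le n(16D)^{-4L}$ vertices has at most $(1+\frac1{2L})v$ edges.*

*Proof.* Give each vertex of $T$ $d$ half-edges and each vertex of $R$ $D$ half-edges. Form the edges by a uniformly random injection from the half-edges of $T$ to those of $R$. Property 1 holds.

Fix $1\le v\le n(16D)^{-4L}$ and put $q=v+\lfloor v/(2L)\rfloor+1$, so that $v<q\le2v$. There are at most $\binom{3n}{v}\le(9n/v)^v$ sets of $v$ vertices. In each, there are at most $\binom{Dv}{q}\le(3D)^{2v}$ choices of $q$ half-edges on the $T$-side. All of these are mapped into the set with probability at most $(v/n)^q$. So some $v$ vertices span at least $q$ edges with probability at most

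$$(81D^2)^v(v/n)^{q-v}\le\Big(81D^2(v/n)^{1/(2L)}\Big)^v\le(81/256)^v.$$

These bounds sum to less than 1 over $v\ge1$. □

**Claim 2.** *Let $X$ be a set of at most $3p$ vertices of $G$. Call an edge* short *if it is the first edge of a path of length at most $L$ between two distinct vertices of $X$. There are at most $4|X|$ short edges.*

*Proof.* Assume $X\neq\emptyset$. Start with the subgraph $H$ that has vertex set $X$ and no edges. An *ear* is a path of length between 1 and $L$ whose ends are distinct vertices of $H$, and whose edges and inner vertices are outside $H$. Add ears to $H$, one at a time, as long as possible.

Each ear adds at most $L-1$ vertices, and exactly one more edge than vertices. After $2|X|$ ears, $H$ would have $v<2L|X|$ vertices and $v+|X|>(1+\frac1{2L})v$ edges. This contradicts Claim 1, because $2L|X|\le6Lp\le n(16D)^{-4L}$ by (1). So fewer than $2|X|$ ears are added.

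Take a path of length at most $L$ between two vertices of $X$ and cut it at the vertices of the final $H$. No piece is an ear, so every piece is an edge of $H$. Hence every short edge is an edge of $H$ incident with $X$. Each ear contains at most two such edges. □

Put $\delta=2/L\le1$. The *sparse gadget* has a facility of capacity $d$ at each $t\in T$ and a facility of capacity $D$ at each $o\in R$. For each edge $(t,o)$ of $G$ it has one client, linked to $t$ with length 1 and to $o$ with length $\delta$.

Write $cost_1$ for the cost of serving the clients of this gadget by its own facilities. Every client is at distance at least 1 from $T$. Using the links as assignments, we therefore get

$$cost_1(T)=dn',\qquad cost_1(R)\le\delta\,dn'.\tag{2}$$

**Lemma 1.** *If $A\subseteq T$, $B\subseteq R$ and $|A|+|B|\le3p$, then*
$$cost_1\big((T\setminus A)\cup B\big)-cost_1(T)\ge(2d-8)|A|-\big(D(1-\delta)+8\big)|B|.$$

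*Proof.* We construct a dual solution of the transportation problem. For a vertex $v$ of $G$, let $\rho(v)$ be the number of edges on a shortest path from $B$ to $v$ in $G-A$. Put $\rho(v)=\infty$ if $v\in A$ or there is no such path. Let
$$\psi(v)=\min\{2,\ \delta(\rho(v)-1)\}.$$
For $t\in T$, $o\in R$ and the client $j$ of an edge $(t,o)$, define
$$\phi(t)=\psi(t),\qquad\phi(o)=1+\psi(o),\qquad\phi(j)=\min\{\phi(t)+1,\ \phi(o)+\delta\}.$$
All these values lie in $[0,3]$, and $\phi(o)=1-\delta$ for $o\in B$.

Consider an edge $(t,o)$ with client $j$.

1. If $t\notin A$, then $|\psi(t)-\psi(o)|\le\delta$. Hence $1-\delta\le\phi(o)-\phi(t)\le1+\delta$, and $\phi(j)=\phi(t)+1$.
2. If $t\in A$, then $\phi(t)=2$ and $1-\delta\le\phi(o)\le3$. Hence $\phi(j)\ge1$. If moreover $\rho(o)\ge L$, then $\psi(o)\ge2-\delta$ and $\phi(j)=3$.

In both cases $|\phi(t)-\phi(o)|\le1+\delta$. It follows that $|\phi(j)-\phi(t)|\le1$ and $|\phi(j)-\phi(o)|\le\delta$. So $\phi$ changes along each link by at most its length. Since $\Lambda\ge3$, we get $c(i,j)\ge\phi(j)-\phi(i)$ for every facility $i$ and client $j$ of the gadget.

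As $\phi\ge0$, every feasible assignment to $(T\setminus A)\cup B$ therefore costs at least

$$\sum_j\phi(j)-d\sum_{t\in T\setminus A}\phi(t)-D(1-\delta)|B|.\tag{3}$$

An edge $(t,o)$ with $t\in A$ and $\rho(o)<L$ is short for $X=A\cup B$. By Claim 2 there are at most $4(|A|+|B|)$ such edges. The two cases now give
$$\sum_j\phi(j)\ge d\sum_{t\in T\setminus A}(\phi(t)+1)+3d|A|-8(|A|+|B|).$$
So (3) is at least $dn'+2d|A|-D(1-\delta)|B|-8(|A|+|B|)$, as required. □

We will mostly use the parameters

$$d=4L,\qquad D=8L,\qquad\lambda=8(L-1).\tag{4}$$

For these, the right side of Lemma 1 equals $\lambda(|A|-|B|)$.

### 3.2 At most 2k facilities, and single swaps

*Proof of Theorem 2(b).* Use the sparse gadget with $n=k$, $n'=m$ and the parameters (4). Let $L$ be the largest integer with $(128L)^{5L}\le k/p$. For large $k/p$ we have $L\ge2$, and (1) holds. By Lemma 1, $T$ is locally optimal. By (2), its ratio is at least $L/2=\Omega(\log(k/p)/\log\log(k/p))$. □

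*Proof of Theorem 2(c).* Fix integers $d,D$ with $\beta<D/d<\gamma$. Since $D/d<2$, we can scale them so that $D\le2d-16$. Take $n=k$, $n'=\lceil\beta k\rceil$, and the largest $L$ with $(16D)^{5L}\le k/p$. For large $k/p$ we have $L\ge2$, and (1) holds. As $D(1-\delta)+8\le2d-8$, Lemma 1 shows that $T$ is locally optimal. Its ratio is at least $L/2=\Omega(\log(k/p))$. □

*Proof of Theorem 2(d).* At one point, place $2m-1$ clients, $m$ facilities of capacity 2, and one facility of capacity $2m-1$. At distance 1 from it, place one client and one facility of capacity 1. Two facilities achieve cost 0, while the $m$ facilities of capacity 2 have cost 1. Swapping in the large facility leaves this cost unchanged. Swapping in the distant facility leaves too little capacity. □

### 3.3 More than 2k facilities

Let $p\ge2$, $N=Lp$ and $h=4\theta/p$, and let $M$ be a positive integer. The *dense gadget* has a set $T'$ of $M$ facilities of capacity $N$ and a set $R'$ of $N$ facilities of capacity $M$. For each pair in $T'\times R'$ it has one client, linked to both facilities with length $h$. Writing $cost_2$ for costs within this gadget, we have

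$$cost_2(T')=cost_2(R')=MNh=4\theta LM.\tag{5}$$

**Lemma 2.** *If $A\subseteq T'$, $B\subseteq R'$ and $|A|,|B|\le p$, then, with $\lambda$ as in (4),*
$$cost_2\big((T'\setminus A)\cup B\big)-cost_2(T')\ge\lambda(|A|-|B|).$$

*Proof.* Every client pays at least $h$, which settles the case $A=\emptyset$. If $A\ne\emptyset$ and $B=\emptyset$, the capacity is insufficient and the cost is infinite.

Now let both sets be nonempty. The clients of the pairs in $A\times(R'\setminus B)$ are at distance $3h$ from every open facility of the gadget. So the cost rises by at least $2h(N-p)|A|=\lambda\theta|A|$. Since $|A|\le p$, we have $\theta|A|\ge|A|-1\ge|A|-|B|$. □

*Proof of Theorem 2(a).* We first choose $L$ large and then $\eta$ small, depending only on $\beta$ and $\epsilon$. Given $2\le p\le\eta k$, put
$$m=\lceil\beta k\rceil,\qquad n=k-Lp,\qquad n'=2n,\qquad M=m-2n.$$
Since $n/p\ge1/\eta-L$, condition (1) holds for the parameters (4) when $\eta$ is small. Take the union of the two gadgets. The set $\mathcal S=T\cup T'$ has $m$ facilities, and $R\cup R'$ has $k$.

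Consider a $p$-swap that closes $A$ and opens $B$. An assignment that sends a client to the other gadget costs at least $\Lambda>cost(\mathcal S)$. By Lemmas 1 and 2, every other assignment costs at least
$$cost(\mathcal S)+\lambda\big(|A\cap T|-|B\cap R|\big)+\lambda\big(|A\cap T'|-|B\cap R'|\big)=cost(\mathcal S).$$
So $\mathcal S$ is locally optimal. With $x=M/n$, equations (2) and (5) give
$$\frac{cost(\mathcal S)}{cost(\mathcal O)}\ge\frac{8Ln+4\theta LM}{16n+4\theta LM}=\frac{2+\theta x}{4/L+\theta x},\qquad\beta-2\le x\le\frac{\beta+\eta}{1-L\eta}-2.$$
As $L\to\infty$ and $L\eta\to0$, this lower bound tends to $1+\frac{2}{\theta(\beta-2)}$, uniformly in $\theta\in[\frac12,1]$. □

### 3.4 A consequence for facility location

In capacitated facility location there is no cardinality constraint, and the objective also includes the opening costs. The factor 3 of Friggstad and Wu [10] cannot be improved by evaluating their moves with optimal reassignment.

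**Corollary 1.** *For every $\epsilon>0$ and $p\ge1$, there is an instance with equal opening costs and non-uniform hard capacities that has a solution of cost at least $3-\epsilon$ times the optimum, which cannot be improved by opening at most $p$ facilities, closing any number, and reassigning all clients optimally.*

*Proof.* Use the sparse gadget with the parameters (4), $n=p(128L)^{5L}$ and $n'=2n$. Give every facility opening cost $\lambda$, and consider the solution $T$.

All facilities of $T$ are full and $D=2d$. So a feasible move that opens $B$ closes a set $A$ with $|A|\le2|B|\le2p$. By Lemma 1, the service cost rises by at least $\lambda(|A|-|B|)$, which is the saving in opening cost. The ratio between the total costs of $T$ and $R$ is at least
$$\frac{8Ln+2n\lambda}{16n+n\lambda}=\frac{3L-2}{L+1},$$
which tends to 3. □

## 4 Matching upper bound

Let $p\ge2$, and let $\mathcal S$ be locally optimal with $|\mathcal S|=m>2k$. By adding facilities to $\mathcal O$, we may assume $|\mathcal O|=k$.

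**Claim 3.** *If $A\subseteq\mathcal S$, $B\subseteq\mathcal F\setminus A$ and $|B\setminus\mathcal S|\le|A|\le p$, then $cost((\mathcal S\setminus A)\cup B)\ge cost(\mathcal S)$.*

*Proof.* Swap $B\setminus\mathcal S$ for equally many facilities of $A$. The resulting set contains $(\mathcal S\setminus A)\cup B$ and costs at least $cost(\mathcal S)$. □

If $p\ge k$, one swap produces a superset of $\mathcal O$, so $cost(\mathcal S)\le cost(\mathcal O)$. From now on, assume $p<k$.

### 4.1 Paths and test swaps

We use the path decomposition that is standard in capacitated facility location [12, 7, 15]. Fix optimal assignments $\pi_{\mathcal S}$ and $\pi_{\mathcal O}$, in which client $j$ pays $S_j$ and $O_j$. Regard $j$ as an arc from $\pi_{\mathcal S}(j)$ to $\pi_{\mathcal O}(j)$. Partition the arcs into directed cycles and paths so that no vertex both starts a path and ends one. Paths end in $\mathcal O$. The inner vertices of paths, and all vertices of cycles, lie in $\mathcal S\cap\mathcal O$.

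To *shift* a path or cycle $P$ is to reassign each $j\in P$ to $\pi_{\mathcal O}(j)$. This saves $g(P)=\sum_{j\in P}(S_j-O_j)$. Shifting a path moves one unit of load from its start to its end. Shifting a cycle changes no load, so cycles have $g(P)\le0$ by the optimality of $\pi_{\mathcal S}$.

For $o\in\mathcal O$, let $\mathcal P_o$ be the set of paths ending at $o$, and put
$$b_o=|\mathcal P_o|,\qquad g_o=\max\Big\{0,\sum_{P\in\mathcal P_o}g(P)\Big\},\qquad K_o=\sum_{P\in\mathcal P_o}\sum_{j\in P}O_j.$$
If $b_o>0$, the load of $o$ under $\pi_{\mathcal O}$ exceeds its load under $\pi_{\mathcal S}$ by $b_o$. So under $\pi_{\mathcal S}$, facility $o$ has room for $b_o$ more clients. In particular, $g_o=0$ for $o\in\mathcal S\cap\mathcal O$, again by the optimality of $\pi_{\mathcal S}$.

Let $\bar g=\frac1k\sum_og_o$. Then

$$cost(\mathcal S)-cost(\mathcal O)\le k\bar g,\qquad\sum_oK_o\le cost(\mathcal O).\tag{6}$$

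We may assume $\bar g>0$. Every $s\in\mathcal S\setminus\mathcal O$ then has load $\ell_s\ge1$. Otherwise we could swap $s$ for some $o$ with $g_o>0$ and shift $\mathcal P_o$.

Exactly $\ell_s$ paths start at $s\in\mathcal S\setminus\mathcal O$. Let $\mu_{so}$ be the fraction of them that end at $o$, and put $n_o=\sum_{s\in\mathcal S\setminus\mathcal O}\mu_{so}$. Thus

$$\sum_{o\in\mathcal O}n_o=|\mathcal S\setminus\mathcal O|.\tag{7}$$

Fix $o$ with $b_o>0$. For $s\in\mathcal S\setminus\mathcal O$, put $r_s=\ell_s/b_o$ and $w_s=\ell_s\,c(s,o)$. We write $r(A)$ for $\sum_{s\in A}r_s$, and similarly for other vectors. A path $P$ from $s$ to $o$ has $c(s,o)\le\sum_{j\in P}(S_j+O_j)$ by the triangle inequality. Hence

$$\sum_s\mu_{so}r_s\le1,\qquad\sum_s\mu_{so}w_s\le\sum_{P\in\mathcal P_o}\sum_{j\in P}(S_j+O_j)\le g_o+2K_o.\tag{8}$$

Our test swaps merge a set $A$ into $o$ and spend the remaining openings elsewhere. As in [2, 5], the leftover capacity of $o$ is also put to use.

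**Lemma 3.** *Let $A\subseteq\mathcal S\setminus\mathcal O$ satisfy $1\le|A|\le p$ and $r(A)\le1$. Let $B\subseteq\mathcal O\setminus\{o\}$ have size $|A|-1$; if $o\in\mathcal S$, size $|A|$ is also allowed. Then*
$$w(A)\ge(1-r(A))\,g_o+\sum_{o'\in B}g_{o'}.$$

*Proof.* Close $A$, open $B\cup\{o\}$, and reassign as follows.

1. For each $o'\in B$ with $g_{o'}>0$, shift all of $\mathcal P_{o'}$. This saves $g_{o'}$.
2. If $g_o>0$, shift the $b_o-\ell(A)$ paths of $\mathcal P_o$ with the largest savings. This saves at least $(1-r(A))g_o$.
3. Send to $o$ every client that is still assigned to a facility of $A$. This costs at most $w(A)$ extra.

The paths share no clients. Shifted clients go to open facilities of $\mathcal O$, so none goes to $A$. Only the loads in $B\cup\{o\}$ increase: that of $o'\in B$ by at most $b_{o'}$, and that of $o$ by at most $b_o$. So the assignment is feasible, and Claim 3 gives the inequality. □

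### 4.2 Analysis

**Claim 4.** *Consider finitely many items with $r_s>0$, $z_s\ge0$ and $\mu_s\in[0,1]$, where $\sum_s\mu_sr_s\le1$. Suppose $z(A)\ge|A|-1$ whenever $1\le|A|\le p$ and $r(A)\le1$. Then*
$$\sum_s\mu_sz_s\ge\theta\Big(\sum_s\mu_s-2\Big).$$

*Proof.* Put $v_s=\theta-z_s\le\theta$. We must show $\sum_s\mu_sv_s\le2\theta$, so we may discard the items with $v_s\le0$.

The vector $\mu$ is feasible for the fractional knapsack problem with values $v_s$, sizes $r_s$ and capacity 1. That problem has an optimal solution consisting of a set $A$ of whole items and at most one fractional item. Its value is at most $v(A)+\theta$.

Every $A'\subseteq A$ with $1\le|A'|\le p$ satisfies
$$0<v(A')\le\theta|A'|-(|A'|-1)=1-|A'|/p.$$
So $A$ has no subset of size $p$. If $A$ is nonempty, taking $A'=A$ gives $v(A)\le1-1/p=\theta$. □

**Lemma 4.** *For $o\in\mathcal O\cap\mathcal S$, we have $\theta\bar g\,(n_o-1)\le2K_o$. For $o\in\mathcal O\setminus\mathcal S$, we have $\theta\bar g\,(n_o-2)\le2K_o$.*

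*Proof.* We may assume that the left side is positive. Then $n_o>0$, and so $b_o>0$.

*Case 1: $o\in\mathcal S$.* Here $g_o=0$, so some $o'\ne o$ has $g_{o'}\ge\bar g$. If $r_s\le1$, Lemma 3 with $A=\{s\}$ and $B=\{o'\}$ gives $w_s\ge\bar g$. Hence $w_s\ge(1-r_s)\bar g$ for every $s$. Multiplying by $\mu_{so}$, summing, and using (8), we get $2K_o\ge(n_o-1)\bar g$, which suffices.

In the other two cases $o\notin\mathcal S$ and $n_o>2$. For every $s$ we have

$$w_s\ge(1-r_s)g_o.\tag{9}$$

This is Lemma 3 with $A=\{s\}$ if $r_s\le1$, and is trivial otherwise.

*Case 2: $g_o\ge\bar g$.* By (8) and (9), $g_o+2K_o\ge(n_o-1)g_o$. So $2K_o\ge(n_o-2)\bar g$, which suffices.

*Case 3: $g_o<\bar g$.* Define
$$z_s=\frac{w_s-(1-r_s)g_o}{\bar g-g_o},$$
which is nonnegative by (9). Let $1\le|A|\le p$ and $r(A)\le1$. The $k-1$ values $g_{o'}$ with $o'\ne o$ have average at least $\bar g$. So the largest $|A|-1$ of them sum to at least $(|A|-1)\bar g$. Lemma 3 then gives
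$$w(A)\ge(1-r(A))g_o+(|A|-1)\bar g,$$
which is equivalent to $z(A)\ge|A|-1$. By (8) and Claim 4,
$$g_o+2K_o\ge g_o\sum_s\mu_{so}(1-r_s)+(\bar g-g_o)\sum_s\mu_{so}z_s\ge(n_o-1)g_o+\theta(n_o-2)(\bar g-g_o).$$
Therefore $2K_o\ge(n_o-2)\big(g_o+\theta(\bar g-g_o)\big)\ge(n_o-2)\,\theta\bar g$. □

*Proof of Theorem 3.* Sum Lemma 4 over $o\in\mathcal O$. We have
$$|\mathcal S\setminus\mathcal O|-|\mathcal O\cap\mathcal S|-2|\mathcal O\setminus\mathcal S|=m-2k,$$
so (6) and (7) give $\theta\bar g\,(m-2k)\le2\,cost(\mathcal O)$. Using (6) again,
$$cost(\mathcal S)\le cost(\mathcal O)+k\bar g\le\Big(1+\frac{2k}{\theta(m-2k)}\Big)cost(\mathcal O).\qquad\square$$

*Proof of Theorem 1.* For $p\ge2$ and $\beta>2$, combine Theorem 3 with Theorem 2(a). For $\beta\le2$ use Theorem 2(b), and for $p=1$ use Theorem 2(d). □

For fixed $p$, the usual stopping rule makes Theorem 3 algorithmic. Suppose that no swap saves more than $\tau$. If $p\ge k$, or if a facility of $\mathcal S\setminus\mathcal O$ is unused, then $cost(\mathcal S)\le cost(\mathcal O)+k\tau$. Otherwise Lemma 3 holds with $w_s+\tau$ in place of $w_s$, which replaces $2K_o$ by $2K_o+\tau n_o$ in (8) and Lemma 4. In all cases, the bound on $cost(\mathcal S)$ grows by at most $2km\tau$.

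So start with the $m$ facilities of largest capacity, and accept only swaps that save more than $\epsilon\,cost(\mathcal S)/(2km)$. For rational distances this takes polynomial time, and it loses a factor of $1/(1-\epsilon)$.

## 5 Conclusion and future work

For hard non-uniform capacities, $p$-swap local search with $\lceil\beta k\rceil$ facilities has a bounded locality gap exactly when $p\ge2$ and $\beta>2$. The gap is then $1+\frac{2p}{(p-1)(\beta-2)}$.

The lower bounds concern worst-case local optima of the true cost on the given instance. They do not rule out local search with a chosen starting solution, a preprocessed instance or a different objective. We also do not know whether the logarithmic growth in Theorem 2(c) is the right rate when $1<\beta<2$ and $p$ is a large constant. Another natural question is the corresponding threshold on $\beta$ for squared distances.
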